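# When Is the Outward Pass of a Jointree Algorithm Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jointree propagation evaluates the network polynomial in its inward pass and differentiates it in its outward pass. On a binary jointree, the two passes take at most three times the multiplications of the first. We ask whether another circuit can deliver the same derivatives for less, and study this for monotone circuits whose inputs are independent variables. Fix any network with at least one edge, and let the cardinalities of its variables grow as powers of a common parameter. For almost all exponents, we prove that the cheapest circuit for all derivatives has $3-o(1)$ times the multiplications of the cheapest circuit for the value. If the moral graph is chordal, this holds for all exponents. In these cases, Shenoy–Shafer propagation on the best binary jointree is optimal, including its leading constant. Hugin's division beats this bound unless one of the largest clusters is a family. We also give a network whose marginals are cheaper, by a factor tending to $3/2$, on two binary jointrees than on any single one.

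## 1 Introduction

Park and Darwiche [9] identified the outward pass of jointree propagation with the differentiation of an arithmetic circuit, and the Shenoy–Shafer and Hugin architectures with two schemes for carrying it out. They also defined the circuit complexity of a network through the smallest circuit for its polynomial. Most queries, however, are answered by the derivatives of that polynomial. This suggests a question: *is the cheapest circuit for the derivatives obtained by differentiating a jointree?*

The answer is not obvious. A circuit for the derivatives has many outputs. It may use a different jointree for each, share work among them, and never compute the polynomial at all.

Upper bounds are well known. The Baur–Strassen theorem [2] gives all derivatives for three times the multiplications of the function. The same factor has been derived for tensor networks [3] and graphical models [11], and binary jointrees [12] attain it. Lower bounds for monotone circuits computing related polynomials [5,6] concern the value, and do not separate its cost from that of the gradient. Comparisons of architectures [7] count the operations of particular algorithms. The closest result we know is that $3m-6$ operations are needed to form all leave-one-out products of $m$ symbols [4]. We know of no matching lower bound for networks.

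We prove that the factor of three is asymptotically necessary for monotone circuits. The proof covers *every* network structure with an edge, for almost all growth rates of the cardinalities. It also covers all growth rates, and hence equal cardinalities, when the moral graph is chordal. We do not settle equal cardinalities on arbitrary graphs, or small cardinalities, although Theorem 3 gives lower bounds in those cases too.

Section 2 states the problem, and Section 3 reduces arbitrary monotone circuits to products of tables. Section 4 contains the lower bounds. Section 5 shows what changes with division, or when only marginals are wanted. Section 6 discusses what remains open. All proofs are collected in Appendix A.

## 2 Circuits for derivatives

Consider a belief network with $n$ variables and at least one edge. Variable $X$ has $d_X\ge2$ values, an evidence table $\lambda_X$, and a conditional probability table (CPT) $\theta_{X|\mathbf U}$. Let $E$ be the set of these $2n$ tables. Every variable occurs in at least two of them. We write $\|\mathbf S\|$ for the number of instantiations of a set of variables $\mathbf S$.

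The *network polynomial* $f$ is the sum, over complete instantiations, of the product of the compatible entries of all tables. We treat the entries as independent variables, so a circuit cannot exploit local structure or normalization.

A *monotone circuit* is built from table entries and nonnegative constants by additions and multiplications with two children each. Its *cost* is the number of multiplications whose children are both non-constant. Additions and multiplications by constants are free. Define

- $F$: the least cost of a monotone circuit computing $f$;
- $G$: the least cost of a monotone circuit computing all the derivatives $\partial f/\partial\lambda_x$ and $\partial f/\partial\theta_{x|\mathbf u}$.

## 3 Monotone circuits as schedules of table products

For $A\subseteq E$, let $\bar A=E\setminus A$. The *boundary* $\partial A$ is the set of variables that occur both in $A$ and in $\bar A$. The *message* $M_A$ is the product of the tables in $A$, marginalized onto $\partial A$. Thus $M_E=f$, and $M_{E\setminus\{i\}}$ holds the derivatives of $f$ with respect to the entries of table $i$.

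For disjoint nonempty sets $A$ and $B$, the *product* $(A,B)$ obtains $M_{A\cup B}$ from $M_A$ and $M_B$. Its *cluster* is $\partial A\cup\partial B$, and its cost is $\|\partial A\cup\partial B\|$. A *schedule* is a sequence of products in which every operand is a single table or an earlier result, and no set is formed twice. Its cost is the total cost of its products.

**Theorem 1** *Take any collection of target sets, each equal to $E$ or to some $E\setminus\{i\}$. The least cost of a monotone circuit computing their messages equals the least cost of a schedule forming them.*

A *binary jointree* is an unrooted tree whose leaves are the tables and whose internal nodes have degree three. The cluster of a leaf is the set of variables of its table. An internal node splits $E$ into three parts, and its cluster consists of the variables that occur in at least two parts. These clusters satisfy the jointree property. The *cost* of the tree is the sum of $\|\mathbf C\|$ over its internal nodes, where $\mathbf C$ is the cluster of the node.

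Any jointree can be refined into a binary one. Attach each table as a leaf to a cluster containing its variables, prune branches without tables, split nodes of high degree, and suppress nodes of degree two. Each resulting cluster is contained in an original one.

An internal node offers three products with the same cluster, one for each direction. Shenoy–Shafer propagation performs all three and obtains all derivatives. Conversely, a schedule for $E$ yields a binary jointree once its last product is suppressed. Hence

$$G\le 3F.$$

A schedule for all derivatives contains a binary jointree $T_i$ for each table $i$: take the products leading to $E\setminus\{i\}$, and attach leaf $i$ to the last one. These trees may all be different, which is what makes a lower bound difficult.

## 4 The cost of the outward pass

### 4.1 Forced clusters

We first describe the work that takes place at a single cluster.

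**Definition 1** *Let $\mathbf S$ be a nonempty set of variables. Link two tables if they share a variable outside $\mathbf S$, and call the connected classes **pieces**. A **block** is either a nonempty union of pieces in which some variable of $\mathbf S$ does not occur, or a single table whose variables are exactly $\mathbf S$. The **order** $p(\mathbf S)$ is the least number of blocks that cover $E$.*

Joining $p$ blocks in a binary jointree takes $p-2$ internal nodes, so propagation performs $3p-6$ products there. The bound of [4] does not show that this is necessary, because blocks overlap. Different outputs may partition the tables into blocks in unrelated ways. Moreover, $p$ is a set cover number, so there need not be $p$ tables of which no two share a block. The next theorem overcomes this.

A *union circuit* over a family of nonempty sets, also called blocks, is a sequence of gates. Each gate forms the union of two disjoint operands, and each operand is a block or an earlier gate.

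**Theorem 2** *Consider any family of blocks in a finite set $E$, and let $p$ be the least number that cover $E$. If a union circuit has gates whose complements are blocks and together cover $E$, then it has at least $3p-6$ gates.*

Call $\mathbf S$ *forced* if it is an inclusion-maximal cluster of every binary jointree of cost at most $3F$. Let $W$ be the minimum, over jointrees, of the largest cluster size $\|\mathbf C\|$.

**Theorem 3** *For every network and all cardinalities:*

*(a) $F\ge\Lambda$ and $G\ge3\Lambda$, where $\Lambda=\sum_{\mathbf S\text{ forced}}(p(\mathbf S)-2)\,\|\mathbf S\|$;*

*(b) $F\ge W$ and $G\ge3W$.*

### 4.2 Large cardinalities

Now fix the network structure and an exponent $a_X>0$ for each variable. Let $d_X=\Theta(t^{a_X})$ as $t\to\infty$. The *weight* of a cluster is the sum of its exponents. Let $w$ be the minimum, over jointrees, of the largest cluster weight, and call a jointree *narrow* if it attains $w$.

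We say that the exponents are *rigid* if there is a narrow jointree whose clusters of weight $w$ all occur in every narrow jointree. We denote this set of clusters by $\mathcal S$.

**Theorem 4** *For a fixed network structure with rigid exponents, each $\mathbf S\in\mathcal S$ has $p(\mathbf S)\ge3$, and*

$$F=(1+o(1))\sum_{\mathbf S\in\mathcal S}(p(\mathbf S)-2)\,\|\mathbf S\|,\qquad G=(3-o(1))\,F .$$

*The exponents are rigid in each of the following cases:*

1. *distinct sets of variables have distinct weights, which holds outside finitely many hyperplanes;*
2. *the moral graph is chordal.*

In these cases, mixing jointrees or abandoning them saves only a vanishing fraction of the multiplications. By Theorem 3(b), we also have $G=(3-o(1))F$ without rigidity whenever $F=(1+o(1))W$.

## 5 Two ways to do better

### Division

Hugin propagation divides, so Theorem 4 does not apply to it. Its operation count is standard. Combined with Theorem 4, that count separates it from every monotone circuit.

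**Theorem 5** *Fix a network structure with rigid exponents, and suppose that no member of $\mathcal S$ is a family. On positive inputs, Hugin propagation on a suitable jointree computes all derivatives with*

$$(1+o(1))\sum_{\mathbf S\in\mathcal S}(p(\mathbf S)-1)\,\|\mathbf S\|\ \le\ \left(\tfrac23+o(1)\right)G$$

*multiplications and divisions.*

### Asking only for marginals

Marginals of single variables, and evidence retraction, need only the derivatives $\partial f/\partial\lambda_x$. For this task a single binary jointree can fail to be optimal, even on a chordal moral graph. We say that a schedule *runs on* a binary jointree if it uses only products offered by the nodes of that tree. It may omit any product that it does not need.

**Theorem 6** *There is a network with ten variables and a chordal moral graph such that, when every variable has $d\ge3$ values:*

*(a) every schedule for all $\partial f/\partial\lambda_x$ that runs on one binary jointree costs at least $3d^6$;*

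*(b) some schedule that uses two binary jointrees computes them at cost $2d^6+O(d^5)$.*

The optimality in Theorem 4 therefore depends on asking for the derivatives with respect to parameters as well.

## 6 A perspective on differentiating graphical models

The factor of three in reverse-mode differentiation is usually read as a guarantee about a method. For monotone circuits and rigid exponents, it is asymptotically a property of the network polynomial itself. When no largest cluster is a family, the advantage of Hugin propagation is also inherent: no arrangement of additions and multiplications of nonnegative quantities can match its count.

It remains open whether $G=(3-o(1))F$ for every structure when all cardinalities are equal. The obstacle is that narrow jointrees may then disagree on their largest clusters, so that Theorem 2 cannot be applied one cluster at a time. More strongly, one can ask whether $G$ is always exactly three times the least cost of a binary jointree. We have neither a proof nor a counterexample.

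## A Proofs of Theorems

### Proof of Theorem 1

A schedule gives a circuit of the same cost. For the converse, we classify nodes by their monomials, as in [5,6], and then average over instantiations.

Remove nodes that compute zero or feed no output, and let $v$ be a remaining node. Nothing cancels, so there is a monomial $\mu$ whose product with each monomial of $v$ is a monomial of $f$. To find $\mu$, follow a path from $v$ to an output, collecting one monomial from the other child of each multiplication. If that output is a derivative, also include the entry with respect to which it is taken.

A monomial of $f$ has one entry from each table, and these entries are compatible. So all monomials of $v$ use the same set $A_v$ of tables, and they all agree with $\mu$ on $\partial A_v$. The children of an addition have the same set as their parent. The children of a multiplication have disjoint sets.

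Fix a complete instantiation $\mathbf x$. Call $v$ *active* if one of its monomials is the product of the entries of $A_v$ compatible with $\mathbf x$. Each target has an active output. An active addition has an active child, and both children of an active multiplication are active.

Thus, if $v$ is active and $|A_v|\ge2$, some active multiplication with non-constant children has the set $A_v$. Choosing one such node for each such set gives a schedule that forms all targets.

A multiplication with children $u,u'$ corresponds to a product with cluster $\mathbf C=\partial A_u\cup\partial A_{u'}$. It can be active for only one instantiation of $\mathbf C$. For uniformly random $\mathbf x$, it therefore adds $\|\mathbf C\|$ to the cost of the schedule with probability at most $1/\|\mathbf C\|$. The expected cost of the schedule is at most the cost of the circuit. $\square$

### Proof of Theorem 2

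Choose an inclusion-minimal set $\mathcal O$ of gates whose complements are blocks covering $E$. Then $|\mathcal O|\ge p$. No member of $\mathcal O$ lies below another, since the complement of the higher one would be redundant.

Regard each use of a block as an operand as a separate *input*. Operands are disjoint and blocks are nonempty, so there is at most one path from an input to any gate. No input reaches all of $\mathcal O$, since its elements would lie in none of the complements.

Choose an inclusion-minimal $\mathcal R\subseteq\mathcal O$ such that no input reaches all of $\mathcal R$. Then $r=|\mathcal R|\ge2$. Consider the subcircuit consisting of $\mathcal R$ and everything below it, and let it have $g$ gates and $q$ inputs.

**Part 1: $q+r\ge2p$.** Fix $o\in\mathcal R$. The inputs that reach $o$, together with the complement of $o$, cover $E$.

The other inputs of the subcircuit, together with the complements of the other members of $\mathcal R$, also cover $E$. To see this, suppose that they miss an element $e$. Then $e$ belongs to every gate of $\mathcal R\setminus\{o\}$, and arrives there only through inputs that reach $o$. The inputs that reach $o$ are disjoint, so just one of them contains $e$. That input reaches all of $\mathcal R$, a contradiction.

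The two covers have total size $q+r$.

**Part 2: the leave-one-out bound.** We include a proof of the bound in [4]. Suppose that a circuit has $r\ge2$ inputs, of any fan-out. Suppose that for each input $j$ some node $o_j$ is reached by no path from $j$ and by exactly one path from every other input. We claim that it has at least $3r-6$ gates.

This is trivial for $r=2$. For $r\ge3$, discard gates that lead to no $o_j$, and take a gate whose operands are two inputs $a$ and $b$. The path from $a$ to $o_b$ avoids that gate, so $a$ is an operand of at least two gates. Delete $a$, replacing each of these gates by its other operand. Delete also the gate $o_a$, which is distinct from them and feeds no other $o_j$. At least three gates are gone, and what remains is a circuit of the same kind on $r-1$ inputs. The claim follows by induction.

**Part 3: $g\ge q+2r-6$.** If $r=2$, the subcircuit consists of two disjoint binary trees, so $g=q-2$.

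Let $r\ge3$. By minimality of $\mathcal R$, for each $o\in\mathcal R$ some input reaches every member of $\mathcal R$ except $o$. Keep these $r$ inputs. Delete the other $q-r$ one at a time, replacing each gate that has the deleted input as an operand by its other operand.

This preserves the paths from the remaining inputs to the outputs. Each output also remains a gate, since at least two kept inputs reach it. So each deletion removes at least one gate. Part 2 applies to the final circuit, which gives $g\ge(q-r)+(3r-6)$.

**Conclusion.** The subcircuit has $g-r\ge q+r-6\ge2p-6$ gates outside $\mathcal R$. Each lies below a member of $\mathcal O$, so none belongs to $\mathcal O$. Adding the gates of $\mathcal O$ gives at least $3p-6$. $\square$

### Proof of Theorem 3

We use the following observation here and in later proofs.

*Observation. Let $\mathbf S$ be an inclusion-maximal cluster of a binary jointree. The internal nodes with cluster $\mathbf S$ form a nonempty subtree. If it has $k$ nodes, the $k+2$ sets of tables that hang from it are blocks.*

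Connectedness follows from the jointree property and maximality. The subtree is nonempty because the cluster of a leaf is contained in that of its neighbor. A hanging set $Z$ has $\partial Z\subseteq\mathbf S$, so it is a union of pieces. Every variable of $\mathbf S$ that occurs in $Z$ also occurs outside $Z$. If all of them occur in $Z$, then the node through which $Z$ hangs has a cluster containing $\mathbf S$, and hence equal to $\mathbf S$. That node must then be a leaf, so $Z$ is a single table over $\mathbf S$.

By Theorem 1, some binary jointree costs at most $F$. This gives $F\ge W$, and the observation gives $F\ge\Lambda$.

For the bounds on $G$, take a schedule of cost $G$ for all derivatives. Each of its products lies in some tree $T_i$, and each $T_i$ costs at most $G\le3F$.

**Part (a).** Let $\mathbf S$ be forced, and apply the observation to each $T_i$. Every operand of a product with cluster $\mathbf S$ is either a block or the result of another such product. These products therefore form a union circuit.

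The last such product in $T_i$ forms a set whose complement is a block containing $i$. These complements cover $E$. By Theorem 2, at least $3p(\mathbf S)-6$ products have cluster $\mathbf S$. Summing over forced clusters gives $G\ge3\Lambda$.

**Part (b).** Call a product *large* if it costs at least $W$, and *small* otherwise. Every $T_i$ contains a large product. Suppose that the schedule has at most two.

If $(A,B)$ lies in $T_i$, then $i\notin A\cup B$. So no product lies in every $T_i$, and there are exactly two large products, $(A_1,B_1)$ and $(A_2,B_2)$. The sets $C_j=E\setminus(A_j\cup B_j)$ cover $E$. For $i\in A_2$, the only large product of $T_i$ is the first. The branch of $T_i$ containing $C_1$ thus shows that $C_1$ can be assembled by small products. The same holds for $C_2$.

We combine these two assemblies by the standard uncrossing argument [8,1]. Let $\omega(A)$ be the sum of $\log d_X$ over the variables that occur only in $A$. Then

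$$\omega(A)+\omega(B)\le\omega(A\cap B)+\omega(A\cup B).$$

For a partition $(A,B,C)$ of $E$, the logarithm of the cost of $(A,B)$ is $\omega(E)-\omega(A)-\omega(B)-\omega(C)$.

Choose $Z$ with $\bar C_2\subseteq Z\subseteq C_1$ to maximize $\omega(Z)+\omega(\bar Z)$. For a product $(A,B)$ in the assembly of $C_1$, with third part $C$, we have

$$\begin{aligned}
\omega(A)+\omega(Z)&\le\omega(A\cap Z)+\omega(A\cup Z),\\
\omega(B)+\omega(A\cup Z)&\le\omega(B\cap Z)+\omega(A\cup B\cup Z),\\
\omega(C)+\omega(\bar Z)&\le\omega(C\cup\bar Z)+\omega(C\cap\bar Z),\\
\omega(A\cup B\cup Z)+\omega(C\cap\bar Z)&\le\omega(Z)+\omega(\bar Z).
\end{aligned}$$

The last line holds by the choice of $Z$. Adding the four lines shows that $(A\cap Z,B\cap Z)$ costs no more than $(A,B)$. After dropping products with an empty operand, we have assembled $Z$ by small products.

By symmetry, $\bar Z$ can also be assembled by small products. Both sets are nonempty. Joining the two assemblies by an edge gives a binary jointree whose clusters all have size below $W$, a contradiction. So there are at least three large products. $\square$

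### Proof of Theorem 4

**Part 1: the lower bound.** Refining a narrow jointree shows that $F=O(t^w)$. There are finitely many possible weights. Hence, for large $t$, every binary jointree of cost at most $3F$ is narrow. It contains each $\mathbf S\in\mathcal S$, and $\mathbf S$ is maximal in it because exponents are positive. So every member of $\mathcal S$ is forced. With

$$L=\sum_{\mathbf S\in\mathcal S}(p(\mathbf S)-2)\,\|\mathbf S\|,$$

Theorem 3(a) gives $F\ge L$ and $G\ge3L$. Here the other terms of $\Lambda$ are nonnegative, since $E$ is never a block.

**Part 2: the upper bound.** Refine the jointree in the definition of rigidity. This gives a narrow binary jointree $T$ whose clusters of weight $w$ are the members of $\mathcal S$. Fix $\mathbf S\in\mathcal S$. We rebuild $T$ so that at most $p(\mathbf S)-2$ internal nodes have cluster $\mathbf S$, without increasing the number for any other member of $\mathcal S$.

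Root $T$ at an internal node with cluster $\mathbf S$. For each piece $K$, restrict $T$ to the leaves in $K$. An internal node of this restriction forms a product $(A\cap K,B\cap K)$, where $A$ and $B$ are the sets below the children of a node $v$ of $T$. The node $v$ does not have cluster $\mathbf S$, since a piece lies within one part at any such node.

The new cluster is contained in the cluster of $v$. Indeed, let $X\in\partial(A\cap K)$.

- If $X\notin\mathbf S$, then all tables containing $X$ lie in $K$, so $X$ occurs outside $A$.
- If $X\in\mathbf S$, then $X$ occurs in at least two parts at the root, so again it occurs outside $A$.

In both cases $X\in\partial A$. The same argument applies to $B$.

Now let $\mathbf S'\in\mathcal S$ differ from $\mathbf S$, and fix a variable in $\mathbf S'\setminus\mathbf S$. That variable occurs in only one piece. So each old node with cluster $\mathbf S'$ gives at most one new node with cluster $\mathbf S'$. All other internal nodes of the restrictions have weight below $w$.

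Take a cover by $p(\mathbf S)$ blocks, and make it a partition by assigning each piece to one block. Within each block, join the trees of its pieces in any order. The clusters so created are proper subsets of $\mathbf S$. Finally, join the blocks using $p(\mathbf S)-2$ internal nodes, whose clusters are subsets of $\mathbf S$. The new tree is narrow, so by rigidity it has an internal node with cluster $\mathbf S$. This proves that $p(\mathbf S)\ge3$.

Doing this for each member of $\mathcal S$ gives a binary jointree of cost at most $L+o(t^w)$, where $L=\Theta(t^w)$. To evaluate $f$, propagate toward $\lambda_X$ for an endpoint $X$ of some network edge, and finish with $d_X=o(t^w)$ multiplications. Hence $F=(1+o(1))L$. The statement about $G$ follows from $3L\le G\le3F$.

**Part 3: rigidity.** If weights are distinct, only one set has weight $w$, and every narrow jointree contains it. If the moral graph is chordal, its maximal cliques form a jointree. Each clique lies within some cluster of any jointree. So the clique tree is narrow, and its cliques of weight $w$ occur in every narrow jointree. $\square$

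### Proof of Theorem 5

Take the final tree in the proof of Theorem 4. By the observation, each $\mathbf S\in\mathcal S$ labels a subtree with exactly $p=p(\mathbf S)$ hanging blocks. Merge that subtree into one cluster. No table has variables exactly $\mathbf S$, so each of these blocks omits a variable of $\mathbf S$. Consequently, all separators and all remaining clusters have weight below $w$.

Run Hugin propagation [10] with a leaf as the root. At $\mathbf S$, the inward pass combines $p-1$ messages using $(p-2)\|\mathbf S\|$ multiplications. The outward pass absorbs one more message using $\|\mathbf S\|$ multiplications. The other clusters, and the divisions at separators, take $o(t^w)$ multiplications and divisions in total.

On positive inputs no divisor is zero, so Hugin's messages equal those of Shenoy–Shafer. The message entering leaf $i$ is therefore $M_{E\setminus\{i\}}$. Finally, $p-1\le\frac23(3p-6)$ for $p\ge3$, and Theorem 4 gives the stated inequality. $\square$

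### Proof of Theorem 6

Let $\mathbf S=\{X_1,\dots,X_6\}$, with indices taken modulo 6. The network is as follows.

- $X_1,X_2,X_4,X_5$ are roots.
- $X_6$ has parents $X_1,X_4,X_5$.
- $X_3$ has parents $X_1,X_2,X_4$.
- For $j\in J=\{1,3,4,6\}$, variable $Y_j$ has parents $\mathbf S\setminus\{X_j,X_{j+1}\}$.

Apart from tables over a single $X_i$, there are six pieces for $\mathbf S$. Piece $P_2$ is the CPT of $X_6$, and $P_5$ is the CPT of $X_3$. For $j\in J$, piece $P_j$ consists of the CPT and the evidence table of $Y_j$.

Each $P_j$ omits exactly $X_j$ and $X_{j+1}$ from $\mathbf S$, so the pieces correspond to the edges of a six-cycle. This cycle has no vertex cover of size two. Its only vertex covers of size three are $\{1,3,5\}$ and $\{2,4,6\}$. In particular, any two variables of $\mathbf S$ share a table. So $\mathbf S$ is a clique of the moral graph, each $Y_j$ is simplicial, and the graph is chordal.

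**Part (a).** A schedule that runs on one tree must use each internal node in every direction that leads to an evidence table. If some cluster has seven or more variables, the cost is at least $d^7\ge3d^6$. Otherwise $\mathbf S$ is a maximal cluster, and the observation gives $k$ internal nodes with cluster $\mathbf S$ and $k+2$ hanging blocks.

The pieces $P_j$ with $j\in J$ omit no common variable, so they do not all lie in one block. Hence one of the $k$ nodes is used in at least two directions. If $k\ge2$, this gives at least three products of cost $d^6$.

If $k=1$, choose an omitted variable from each of the three blocks. These variables form a vertex cover of the cycle. So the blocks group the six pieces either as $\{P_6,P_1\},\{P_2,P_3\},\{P_4,P_5\}$ or as $\{P_1,P_2\},\{P_3,P_4\},\{P_5,P_6\}$. Every group contains an evidence table, so the node is used in all three directions.

**Part (b).** Build one tree from each of these two groupings. In each, assemble the three blocks separately, at cost $O(d^5)$, and join them at one node.

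In the first tree, put $\lambda_{X_2},\dots,\lambda_{X_6}$ in the block of $\{P_6,P_1\}$, which omits $X_1$. In the second, put $\lambda_{X_1}$ in the block of $\{P_3,P_4\}$, which omits $X_4$. Put each remaining single-variable table in a block whose omitted variable is a different one.

The two distinguished blocks together contain every evidence table. In each tree, use the central node only in the direction of the distinguished block, and propagate within that block. The total cost is $2d^6+O(d^5)$. $\square$
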